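# Integer Coefficient Selection in Compute-Update Federated Learning: The Large-System Optimum and a Sharp Computational Threshold under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compute-update scheme FedCPU, a server with $M$ antennas chooses nonnegative integer weights for $K$ devices. The weights should be as uniform as possible while a normalized decoding error stays below $\theta$. We study this integer program under i.i.d. Rayleigh fading, with $\theta$ fixed, $\mathrm{SNR}\ge1$, and $2M/K\to\alpha\in(0,1)$.

We first find its asymptotic optimum away from the phase boundaries. If $\alpha>1/2$ and the SNR exceeds $K^{1/\alpha-1}$ by a polynomial factor, the best weights effectively average $(\psi(\alpha)+o(1))K$ devices, for an explicit function $\psi$. If $\alpha<1/2$, or the SNR falls short by a polynomial factor, they average at most $\theta/(1-\alpha)$ devices.

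We then assume that learning with errors (LWE) in dimension $d$ with modulus $2^{\lceil d^\kappa\rceil}$ is hard for quasi-polynomial-size circuits. Under this assumption, if $\alpha<1-\theta$, no polynomial-time algorithm finds even one feasible vector, at any SNR up to $\exp(K^{\kappa'})$ with $\kappa'<\kappa$. The threshold is sharp: for $\alpha>1-\theta$, every device can be decoded separately. For $\alpha>1/2$ and $\mathrm{SNR}\ge2^{6K}$, lattice reduction approaches the optimum in polynomial time.

## I. Introduction

Federated learning trains a shared model from data that stay on wireless devices. In each round, the server needs an average of the local updates, and collecting them one at a time is expensive. Over-the-air computation lets the devices transmit together, but most designs require each device to know and invert its channel.

Azimi-Abarghouyi and Varshney [1] remove this requirement with FedCPU. The devices send lattice-quantized updates at constant power. After observing the channel, the server decodes an integer combination of the updates and uses its coefficients as aggregation weights. Their convergence analysis leads to an integer program for these coefficients. They treat it by relaxation and rounding, and leave its solution to future research [1, Sec. V].

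This paper asks how much a better solution could gain. We focus on the overloaded case, where the $2M$ real receive dimensions are fewer than the $K$ devices.

### A. Prior Work

The quadratic constraint in the program also governs compute-and-forward [2] and integer-forcing receivers [3]. Sahraei and Gastpar [4] minimize this quadratic form in polynomial time when the number of antennas and the SNR are fixed. Niesen and Whiting [5] study fixed dimensions at high SNR. Shmuel, Cohen, and Gurewitz [6] show that a single-antenna receiver facing many users prefers a unit coefficient vector. The recent AirCPU framework [7], which builds on FedCPU, selects coefficients by bounded search or two-group approximations.

Worst-case NP-hardness is known for related integer-forcing problems [8], but it says nothing about Rayleigh channels. Dean and Goldsmith [9] proposed basing the hardness of MIMO decoding on lattice problems; see [10] for a reassessment.

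The closest average-case results concern short integer combinations of Gaussian vectors. Vafa and Vaikuntanathan [11] prove lattice-based hardness for coefficients in $\{-1,0,1\}$ when the vectors greatly outnumber the dimension. Bogdanov, Rosen, Vafa, and Vaikuntanathan [12] treat larger coefficients. To our knowledge, these reductions require the combination to be shorter than a single input vector by a factor that grows with the dimension. Locating the antenna threshold requires hardness for every constant factor, however close to one.

Our proofs borrow several ideas. The conversion of LWE samples into Gaussian samples follows [13], [14]. Combining samples recursively goes back to Blum, Kalai, and Wasserman [15], and Micciancio and Peikert [16] iterate a solver inside a reduction. The approximate Gaussianity of projections of a sphere is classical [17]. Our rounding lemma uses Gaussian smoothing [18], and the boundary $\alpha=1/2$ reflects Wendel's theorem [19].

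### B. Key Contributions

*Optimal Coefficients:* We determine the large-system optimum of the program, away from its phase boundaries and without computational assumptions (Theorem 1). It jumps from a bounded number of devices to an explicit fraction of all devices.

*Sharp Hardness:* Under the LWE assumption above, no efficient algorithm finds a bounded nonzero integer combination of Gaussian vectors that is a constant factor shorter than the vectors themselves (Theorem 2). Consequently, on an overloaded Rayleigh channel in the stated SNR range, efficient coefficient selection cannot improve the decoding error of a unit vector by any constant factor (Theorem 3).

*System Insights:* For $\alpha>1-\theta$, the program is unnecessary, because the server can decode every device and use equal weights (Theorem 4). For $\alpha<1-\theta$, under the same assumption and in the same SNR range, efficient selection finds nothing, even when near-uniform feasible weights exist.

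## II. System Model

### A. Setup

Put $n=2M$ and $r=K-n$. Except in Theorem 4(a), we take $r>0$. Under i.i.d. Rayleigh fading, the real channel matrix $\mathbf H\in\mathbb R^{n\times K}$ of [1] has independent Gaussian entries. We normalize them to $\mathcal N(0,1)$ and absorb the fading variance into the SNR, denoted $\rho\ge1$. Define

$$\mathbf Q=(\mathbf I+\rho\mathbf H^\top\mathbf H)^{-1}.$$

Let $\boldsymbol\Pi$ be the orthogonal projection onto $\ker\mathbf H$, a uniformly random subspace of dimension $r$.

All limits are as $K\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may depend on fixed parameters and may change between lines.

Algorithms may be randomized and read $\mathbf H$ to polynomially many bits. As usual, we describe reductions in real arithmetic; polynomial precision implements them with exponentially small error.

### B. Coefficient Selection Problem

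With the optimal equalizer, the per-entry mean squared error (MSE) for decoding the combination $\mathbf a$ is $(1+2\sigma_{\rm q}^2)\mathbf a^\top\mathbf Q\mathbf a$, where $\sigma_{\rm q}^2$ is the second moment of the lattice [1]. We absorb the factor $1+2\sigma_{\rm q}^2$ into the fixed threshold $\theta>0$.

**Definition 1.** A nonzero $\mathbf a\in\mathbb Z^K$ is *decodable* if $\mathbf a^\top\mathbf Q\mathbf a\le\theta$. It is *feasible* if, in addition, its entries are nonnegative.

The program of [1, Sec. V] is equivalent to

$$N^*=\max_{\mathbf a\text{ feasible}}N(\mathbf a),\qquad N(\mathbf a)=\frac{(\mathbf 1^\top\mathbf a)^2}{\|\mathbf a\|^2},\tag{1}$$

with $N^*=0$ if no vector is feasible. We call $N(\mathbf a)$ the effective number of devices. The aggregation metric of [1] is its reciprocal, and equal weights give $N=K$. By Cauchy–Schwarz, every nonzero integer vector satisfies

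$$N(\mathbf a)\le|\operatorname{supp}\mathbf a|\le\|\mathbf a\|^2.\tag{2}$$

### C. Preliminaries

We use five known facts. Throughout, $\mathbf g\sim\mathcal N(0,\mathbf I_K)$.

**Fact 1** [20]. With probability at least $1-2e^{-t^2/2}$, all $n$ singular values of $\mathbf H$ lie in $[\sqrt K-\sqrt n-t,\ \sqrt K+\sqrt n+t]$.

Hence, with probability $1-e^{-\Omega(K)}$,

$$\mathbf Q\succeq\boldsymbol\Pi,\qquad \mathbf Q\succeq\frac{\mathbf I}{10K\rho},\tag{3}$$

and, if $n/K\to\alpha<1$, also

$$\mathbf Q\preceq\boldsymbol\Pi+\frac{C}{K\rho}\mathbf I.\tag{4}$$

**Fact 2** [21]. For a fixed unit vector $\mathbf v$, we have $\|\boldsymbol\Pi\mathbf v\|^2\sim\mathrm{Beta}(r/2,n/2)$. The probability that this variable is at most $xr/K$ when $x<1$, or at least $xr/K$ when $x>1$, is at most $(xe^{1-x})^{r/2}$.

**Fact 3** [22]. Let $S$ be a closed set of unit vectors in $\mathbb R^K$, and put $w(S)=\mathbb E\max_{\mathbf x\in S}\mathbf g^\top\mathbf x$. For a standard Gaussian $\mathbf A\in\mathbb R^{K\times r}$, with probability at least $1-e^{-t^2/2}$,

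$$\min_{\mathbf x\in S}\|\mathbf A^\top\mathbf x\|\ge\sqrt{r-1}-w(S)-t.$$

**Fact 4** [23]. Let $\mathcal C\subset\mathbb R^K$ be a closed convex cone with

$$\mathbb E\Big(\max_{\mathbf x\in\mathcal C,\ \|\mathbf x\|\le1}\mathbf g^\top\mathbf x\Big)^2\ge r+cK.$$

Then w.h.p. a uniformly random $n$-dimensional subspace contains a nonzero point of $\mathcal C$.

**Fact 5** [24]. Given a positive definite quadratic form on $\mathbb R^K$ and a target point, Babai's algorithm finds in polynomial time an integer point whose distance to the target is within a factor $2^{K/2}$ of the minimum.

## III. Optimal Integer Coefficients

In this section, $n/K\to\alpha\in(0,1)$. Let $\varphi$ and $\Phi$ be the density and distribution function of a standard normal variable $\xi$. Put

$$m_1(\mu)=\mathbb E(\xi+\mu)_+=\mu\Phi(\mu)+\varphi(\mu),\qquad m_2(\mu)=\mathbb E(\xi+\mu)_+^2=\Phi(\mu)+\mu m_1(\mu).$$

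For $\alpha>1/2$, define

$$\psi(\alpha)=\frac{m_1(\mu)^2}{m_2(\mu)},\qquad\text{where }\mu>0\text{ solves }\ \frac{\Phi(\mu)^2}{m_2(\mu)}=1-\alpha.\tag{5}$$

Appendix A shows that $\mu$ exists and is unique. The value $\psi(\alpha)$ tends to $1/\pi$ as $\alpha\downarrow1/2$ and to $1$ as $\alpha\uparrow1$.

**Theorem 1.** Suppose $\ln(K\rho)/\ln K\to\nu\in[1,\infty]$.

(a) If $\alpha>1/2$ and $\alpha\nu>1$, then $N^*/K\to\psi(\alpha)$ in probability.

(b) If $\alpha<1/2$ or $\alpha\nu<1$, then w.h.p. $N^*\le\lfloor\theta/(1-\alpha)\rfloor$. Equality holds w.h.p. if $\theta/(1-\alpha)$ is not an integer.

*Proof:* See Appendix A. ∎

The proof rests on the following lemmas, also proved in Appendix A. They describe short integer vectors, real nonnegative vectors, and rounding.

**Lemma 1.** For every $\gamma>0$ there is $\epsilon_0>0$ such that w.h.p. every nonzero $\mathbf v\in\mathbb Z^K$ with $\|\mathbf v\|^2\le\epsilon_0K$ satisfies

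$$\left|\frac{\|\boldsymbol\Pi\mathbf v\|^2}{\|\mathbf v\|^2}-(1-\alpha)\right|\le\gamma.$$

**Lemma 2.** For every sufficiently small $\epsilon>0$ there are $c,\eta>0$ such that the following hold w.h.p.

(i) If $\alpha<1/2$, then $\|\boldsymbol\Pi\mathbf x\|\ge c\|\mathbf x\|$ for all real $\mathbf x\ge0$.

(ii) If $\alpha>1/2$, the same bound holds for all real $\mathbf x\ge0$ with $N(\mathbf x)\ge(\psi(\alpha)+\epsilon)K$.

(iii) If $\alpha>1/2$, some $\mathbf x\in\mathbb R^K$ satisfies

$$\boldsymbol\Pi\mathbf x=0,\qquad\|\mathbf x\|^2\le K,\qquad\min_kx_k\ge\eta,\qquad\mathbf 1^\top\mathbf x\ge K\sqrt{\psi(\alpha)-\epsilon}.\tag{6}$$

**Lemma 3.** Let $0<\sigma_1\le1$ and $\sigma_2\ge\ln K$ satisfy $K^{-1}\ln(\sigma_1^{r+2}\sigma_2^n)\to\infty$. Then w.h.p., for every $\mathbf z\in\mathbb R^K$ there is $\mathbf a\in\mathbb Z^K$ with

$$\|\boldsymbol\Pi(\mathbf a-\mathbf z)\|^2\le\sigma_1^2K\ln K,\qquad\|\mathbf a-\mathbf z\|_\infty^2\le2\sigma_2^2\ln K.$$

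**Lemma 4.** Suppose (4) and (6) hold, and $\mathbf a\in\mathbb Z^K$ and $t>0$ satisfy

$$\|\boldsymbol\Pi\mathbf a\|=o(1),\qquad\|\mathbf a-t\mathbf x\|_\infty=o(t),\qquad t^2=o(\rho).$$

Then $\mathbf a$ is feasible for large $K$, and $N(\mathbf a)\ge(\psi(\alpha)-\epsilon-o(1))K$.

*Remark 1:* The real relaxation used in [1] can overestimate the optimum by order $K$. Take $\alpha>1/2$ and a large constant $\rho$. By (4) and (6), the vector $\mathbf x/\eta$ has entries at least one, meets the MSE constraint, and has $N\ge(\psi(\alpha)-\epsilon)K$. Yet $\nu=1$, so $N^*$ is bounded.

## IV. Complexity Analysis

We now ask whether the coefficients of Theorem 1(a) can be found. We use the following form of the LWE assumption [25], for some fixed $\kappa\in(0,1)$.

**Assumption 1 (Learning with Errors):** Let $q=2^{\lceil d^\kappa\rceil}$, and let $\chi$ be $\mathcal N(0,d)$ rounded to the nearest integer. Draw a secret $\mathbf s\sim\chi^d$. An LWE sample is $(\mathbf b,\ \mathbf b^\top\mathbf s+e\bmod q)$, with fresh uniform $\mathbf b\in\mathbb Z_q^d$ and fresh $e\sim\chi$. No family of classical circuits of size $\exp(O(\ln^2d))$ distinguishes a list of such samples from a list of uniform samples with advantage at least $1/2$ for infinitely many $d$.

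Drawing the secret from $\chi$ is the standard normal form of LWE [26]. Known attacks take time exponential in $d^{1-\kappa}$, up to logarithmic factors in the exponent.

**Theorem 2.** Suppose Assumption 1 holds, and fix $\delta\in(0,1)$ and $0<\kappa'<\kappa$. Let $\mathbf A\in\mathbb R^{K\times r}$ be standard Gaussian, with $K\le r^{O(1)}$. Every polynomial-time algorithm, given $\mathbf A$, has probability $r^{-\omega(1)}$ of returning a nonzero $\mathbf a\in\mathbb Z^K$ with

$$\|\mathbf A^\top\mathbf a\|^2\le(1-\delta)r,\qquad\|\mathbf a\|_1\le\exp(r^{\kappa'}).\tag{7}$$

*Proof:* See Appendix B. ∎

The constant is optimal, since a unit vector gives $(1+o(1))r$.

The proof feeds the algorithm its own outputs $O(\ln r)$ times, which turns a small constant gain into a polynomial one. The difficulty is that the algorithm is only guaranteed to work on Gaussian inputs, and its outputs need not be Gaussian. We therefore place the LWE instance in a vanishing fraction of the coordinates. There, rejection sampling restores the Gaussian law at constant cost. The other coordinates are drawn afresh at each stage.

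**Theorem 3.** Suppose Assumption 1 holds, and fix $\epsilon,\delta\in(0,1)$ and $0<\kappa'<\kappa$. Let $r=K-2M\ge K^\epsilon$ and $1\le\rho\le\exp(r^{\kappa'})$. Every polynomial-time algorithm, given $\mathbf H$, has probability $K^{-\omega(1)}$ of returning a nonzero $\mathbf a\in\mathbb Z^K$ with

$$\mathbf a^\top\mathbf Q\mathbf a\le(1-\delta)\Big(1-\frac{2M}K\Big).\tag{8}$$

*Proof:* Suppose an algorithm achieves (8) with inverse-polynomial probability for infinitely many $K$. Given $\mathbf A$ as in Theorem 2, draw a uniformly random orthonormal basis $\mathbf V\in\mathbb R^{K\times n}$ of the orthogonal complement of its column span. Draw an independent standard Gaussian $\mathbf H_0\in\mathbb R^{n\times K}$, and set

$$\mathbf H=(\mathbf H_0\mathbf H_0^\top)^{1/2}\mathbf V^\top.$$

The two factors have the joint law of the polar factors of a Gaussian matrix. Thus $\mathbf H$ is standard Gaussian, and its kernel is the column span of $\mathbf A$.

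Run the algorithm on $\mathbf H$. When it succeeds and (3) holds, we have, for large $K$,

$$\|\boldsymbol\Pi\mathbf a\|^2\le(1-\delta)r/K,\qquad\|\mathbf a\|_1\le K\sqrt{10\rho}\le\exp(r^{\kappa'}).$$

The pair $(\mathbf H,\mathbf a)$ depends on $\mathbf A$ only through $\boldsymbol\Pi$. By rotation invariance, $\mathbb E[\mathbf A\mathbf A^\top\mid\boldsymbol\Pi]$ is a fixed multiple of $\boldsymbol\Pi$. Taking traces shows that the multiple is $K$. On the event above, therefore,

$$\mathbb E\big[\|\mathbf A^\top\mathbf a\|^2\mid\mathbf H,\mathbf a\big]=K\|\boldsymbol\Pi\mathbf a\|^2\le(1-\delta)r.$$

By Markov's inequality, $\|\mathbf A^\top\mathbf a\|^2\le(1-\delta/2)r$ with conditional probability at least $\delta/2$. This contradicts Theorem 2. ∎

**Corollary 1.** Suppose Assumption 1 holds, $2M/K\to\alpha\in(0,1-\theta)$, and $1\le\rho\le\exp(K^{\kappa'})$ with $0<\kappa'<\kappa$. Then every polynomial-time algorithm finds a decodable vector with probability $K^{-\omega(1)}$.

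*Proof:* Apply Theorem 3 with an exponent between $\kappa'$ and $\kappa$, and with $\delta$ such that $\theta<(1-\delta)(1-\alpha)$. ∎

*Remark 2:* Take $\theta=0.05$, $\alpha=3/4$, and $\rho=\sqrt K$. By Theorem 1, feasible weights exist that effectively average about $0.746K$ devices. Under Assumption 1, no efficient algorithm finds any feasible weights.

*Remark 3:* Theorem 3 allows negative coefficients. In this real-valued model, it therefore also limits integer forcing and the first equation of any successive scheme. In terms of the computation rate $\frac12\log(1/\mathbf a^\top\mathbf Q\mathbf a)$ of [2], [3], efficient selection cannot exceed $\frac12\log(K/r)$ by any fixed amount.

## V. Efficient Coefficient Selection

The next theorem shows that the restrictions on $\alpha$ and $\rho$ in Corollary 1 cannot be dropped.

**Theorem 4.**

(a) If $\theta<1$ and $\liminf2M/K>1-\theta$, then w.h.p. all $K$ unit vectors are decodable.

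(b) If $2M/K\to\alpha\in(1/2,1)$ and $\rho\ge2^{6K}$, then for every $\epsilon>0$ a polynomial-time algorithm w.h.p. returns a feasible $\mathbf a$ with $N(\mathbf a)\ge(\psi(\alpha)-\epsilon)K$.

*Proof:* (a) Discarding antennas only increases $\mathbf Q$, so we may assume $2M/K\to\alpha\in(1-\theta,1)$. Lemma 1 and (4) then give $\max_kQ_{kk}<\theta$ w.h.p.

(b) The conditions (6) are convex and w.h.p. have a solution. We can find one in polynomial time, after adjusting $\eta$ and $\epsilon$ by constant factors to absorb numerical error. Set

$$\sigma_1=2^{-K},\qquad\sigma_2=2^{K/\alpha},\qquad t=2^K\sigma_2,\qquad\|\mathbf y\|_*^2=\frac{\|\boldsymbol\Pi\mathbf y\|^2}{\sigma_1^2}+\frac{\|\mathbf y\|^2}{\sigma_2^2}.$$

Since $K^{-1}\log_2(\sigma_1^{r+2}\sigma_2^n)=(\alpha+o(1))K$, Lemma 3 gives an integer point within squared $*$-distance $3K\ln K$ of $t\mathbf x$. By Fact 5, we can find $\mathbf a$ with $\|\mathbf a-t\mathbf x\|_*^2\le3\cdot2^KK\ln K$.

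It follows that $\|\boldsymbol\Pi\mathbf a\|=o(1)$ and $\|\mathbf a-t\mathbf x\|=o(t)$. Also $t^2=2^{(2+2/\alpha)K}=o(\rho)$. Lemma 4 completes the proof. ∎

*Remark 4:* In case (a), the server can run the first receiver layer of FedCPU once per device and add the results. This gives equal weights with no extra channel use. Each decoding meets the threshold $\theta$, and the total error probability is at most the sum of the $K$ individual ones.

*Remark 5:* Let $1/2<\alpha<1-\theta$. Exhaustive search needs an SNR of $\Theta(\log K)$ decibels. If Assumption 1 holds for every $\kappa<1$, polynomial-time selection fails at $K^{1-\epsilon}$ decibels for every $\epsilon>0$. It succeeds at $O(K)$ decibels.

## VI. Conclusions

For large overloaded Rayleigh systems, we determined the optimum of the FedCPU coefficient selection problem away from its phase boundaries. Under Assumption 1 and in the stated SNR range, the threshold for efficiently finding a feasible vector is $2M/K=1-\theta$. Separate decoding of the devices begins to work at the same point.

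These results are asymptotic, and they concern coefficient selection under the MSE criterion of [1], not arbitrary receivers. They do not conflict with the default experiments of [1], which use $2M/K=2$. For $1-\theta<\alpha<1$, the complexity of approaching $N^*$ with a single vector at polynomial SNR remains open. So does the question of whether polynomial hardness of LWE suffices for Theorem 2.

## Appendix A: Proof of Theorem 1

We use two counting bounds. For an integer $1\le m\le K$, every integer vector with $\|\mathbf v\|^2\le m$ has $\|\mathbf v\|_1\le m$. Hence

$$\#\{\mathbf v\in\mathbb Z^K:\|\mathbf v\|^2\le m\}\le2^m\binom{K+m}{m}\le\Big(\frac{4eK}m\Big)^m.\tag{9}$$

For $m\ge\epsilon_0K$, the disjoint unit cubes centered at these vectors lie in a ball of radius $\sqrt m+\sqrt K/2$. Comparing volumes gives

$$\#\{\mathbf v\in\mathbb Z^K:\|\mathbf v\|^2\le m\}\le(Cm/K)^{K/2}.\tag{10}$$

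*Proof of Lemma 1:* By Fact 2, each vector violates the bound with probability at most $2e^{-cK}$, where $c$ depends only on $\alpha$ and $\gamma$. By (9), there are at most $\exp(K\epsilon_0\ln(4e/\epsilon_0))$ vectors to consider. A union bound suffices for small $\epsilon_0$. ∎

*Existence and uniqueness in (5):* The function $f=\Phi^2/m_2$ equals $1/2$ at zero and tends to zero at infinity. Using $m_1'=\Phi$ and $m_2'=2m_1$, we obtain

$$(\ln f)'=-\frac{2\mu(\Phi^2-\varphi m_1)}{\Phi m_2}.$$

The expression $\Phi^2-\varphi m_1$ is positive at zero and has derivative $\varphi m_2>0$. Thus $f$ is strictly decreasing for $\mu>0$.

*Proof of Lemma 2:* Realize $\ker\mathbf H$ as the column span of a standard Gaussian $\mathbf A\in\mathbb R^{K\times r}$. W.h.p. $\|\mathbf A\|\le3\sqrt K$, so $\|\mathbf A^\top\mathbf x\|\le3\sqrt K\|\boldsymbol\Pi\mathbf x\|$ for all $\mathbf x$. By Fact 3, parts (i) and (ii) follow if the relevant set $S$ of unit vectors satisfies $w(S)\le(\sqrt{1-\alpha}-c)\sqrt K$.

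In (i), we have $w(S)\le\mathbb E\|\mathbf g_+\|\le\sqrt{K/2}$, which suffices.

In (ii), write $\psi=\psi(\alpha)$ and take $\mu$ from (5). Every $\mathbf x\in S$ satisfies

$$\mathbf g^\top\mathbf x=(\mathbf g+\mu\mathbf 1)^\top\mathbf x-\mu\mathbf 1^\top\mathbf x\le\|(\mathbf g+\mu\mathbf 1)_+\|-\mu\sqrt{(\psi+\epsilon)K}.$$

Therefore

$$\frac{w(S)}{\sqrt K}\le\sqrt{m_2}-\mu\sqrt{\psi+\epsilon}<\frac{m_2-\mu m_1}{\sqrt{m_2}}=\sqrt{1-\alpha}.$$

For (iii), let $X=(\xi+\mu')_++\eta'$. We have $\mathbb E[\xi(\xi+\mu')_+]=\Phi(\mu')$, and $f$ is strictly decreasing. We can thus choose $\mu'$ slightly below $\mu$, and then $\eta'>0$ small, so that

$$\frac{(\mathbb E\,\xi X)^2}{\mathbb EX^2}>1-\alpha,\qquad\frac{(\mathbb EX)^2}{\mathbb EX^2}>\psi-\epsilon.$$

Put $\eta=\eta'/(2\sqrt{\mathbb EX^2})$, and consider the closed convex cone

$$\mathcal C=\Big\{\mathbf x:\ \min_kx_k\ge\frac{\eta\|\mathbf x\|}{\sqrt K},\quad\mathbf 1^\top\mathbf x\ge\sqrt{(\psi-\epsilon)K}\,\|\mathbf x\|\Big\}.$$

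By the law of large numbers, w.h.p. the vector $\mathbf x=(\mathbf g+\mu'\mathbf 1)_++\eta'\mathbf 1$ lies in $\mathcal C$ and satisfies $(\mathbf g^\top\mathbf x)/\|\mathbf x\|\ge\sqrt{(1-\alpha+c)K}$. Hence Fact 4 applies, and the row space of $\mathbf H$ w.h.p. contains a nonzero point of $\mathcal C$. Scaling this point to norm $\sqrt K$ gives (6). ∎

*Proof of Lemma 3:* Define

$$\boldsymbol\Sigma=\sigma_1^2\mathbf I+\sigma_2^2(\mathbf I-\boldsymbol\Pi),\qquad D=\sum_{\mathbf v\in\mathbb Z^K\setminus\{0\}}e^{-\pi\mathbf v^\top\boldsymbol\Sigma\mathbf v}.$$

We first show that $D\le1/2$ w.h.p. By Lemma 1 with $\gamma=\alpha/2$, the terms with $\|\mathbf v\|^2\le\epsilon_0K$ w.h.p. sum to at most

$$\Big(\sum_{j\in\mathbb Z}e^{-\pi\alpha\sigma_2^2j^2/2}\Big)^K-1=o(1).$$

For a fixed $\mathbf v$ with $\|\mathbf v\|^2=m$, the variable $W=\|(\mathbf I-\boldsymbol\Pi)\mathbf v\|^2/m$ has law $\mathrm{Beta}(n/2,r/2)$. Dropping the factor $(1-w)^{r/2-1}$ from its density gives

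$$\mathbb Ee^{-\tau W}\le\frac{\Gamma(K/2)}{\Gamma(r/2)}\tau^{-n/2}\le\Big(\frac K{2\tau}\Big)^{n/2}.$$

Take $\tau=\pi\sigma_2^2m$ and use (10). The expected sum of the remaining terms is at most

$$C^K\sigma_2^{-n}\sum_{m\ge1}(m/K)^{r/2}e^{-\pi\sigma_1^2m}\le C^K\sigma_2^{-n}\sigma_1^{-r-2}=o(1),$$

where we used $(m/K)^{r/2}e^{-\sigma_1^2m}\le\sigma_1^{-r}$. Markov's inequality proves the claim.

Now suppose $D\le1/2$. By Poisson summation,

$$Z(\mathbf z)=\sum_{\mathbf a\in\mathbb Z^K}e^{-\pi(\mathbf a-\mathbf z)^\top\boldsymbol\Sigma^{-1}(\mathbf a-\mathbf z)}$$

lies between $\frac12\sqrt{\det\boldsymbol\Sigma}$ and $\frac32\sqrt{\det\boldsymbol\Sigma}$ for every $\mathbf z$. Draw $\mathbf a$ with probability proportional to its term in $Z(\mathbf z)$. Completing the square gives, for every $\mathbf u$,

$$\mathbb Ee^{2\pi\mathbf u^\top(\mathbf a-\mathbf z)}=e^{\pi\mathbf u^\top\boldsymbol\Sigma\mathbf u}\,\frac{Z(\mathbf z+\boldsymbol\Sigma\mathbf u)}{Z(\mathbf z)}\le3e^{\pi\mathbf u^\top\boldsymbol\Sigma\mathbf u}.$$

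By the Chernoff bound, the event $|\mathbf u^\top(\mathbf a-\mathbf z)|^2>\mathbf u^\top\boldsymbol\Sigma\mathbf u\ln K$ has probability at most $6K^{-\pi}$. Apply this to the coordinate vectors, where $\mathbf u^\top\boldsymbol\Sigma\mathbf u\le2\sigma_2^2$, and to an orthonormal basis of $\ker\mathbf H$, where it equals $\sigma_1^2$. The total failure probability is at most $12K^{1-\pi}<1$. ∎

*Proof of Lemma 4:* Every entry of $\mathbf a$ is at least $t(\eta-o(1))>0$. Moreover,

$$\|\mathbf a\|\le(1+o(1))t\sqrt K,\qquad\mathbf 1^\top\mathbf a\ge tK\big(\sqrt{\psi(\alpha)-\epsilon}-o(1)\big).$$

This gives the bound on $N(\mathbf a)$. By (4), $\mathbf a^\top\mathbf Q\mathbf a\le o(1)+O(t^2/\rho)=o(1)$. ∎

*Proof of Theorem 1(a):* By (2), (3), and Lemma 2(ii), w.h.p. every nonnegative integer vector with $N(\mathbf a)\ge(\psi(\alpha)+\epsilon)K$ has $\mathbf a^\top\mathbf Q\mathbf a\ge cK>\theta$. This proves the upper bound.

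For the lower bound, choose $b$ with $1/\alpha-1<b<\nu-1$, and set

$$\sigma_1^2=\frac1{K\ln^2K},\qquad\sigma_2^2=K^b,\qquad t=\sigma_2\ln K.$$

Then $K^{-1}\ln(\sigma_1^{r+2}\sigma_2^n)=\frac12(\alpha b-1+\alpha+o(1))\ln K\to\infty$. Apply Lemma 3 to $\mathbf z=t\mathbf x$, with $\mathbf x$ from (6). The resulting vector satisfies the hypotheses of Lemma 4. ∎

*Proof of Theorem 1(b):* Let $m_0=\lfloor\theta/(1-\alpha)\rfloor$, and choose $\gamma$ with $(m_0+1)(1-\alpha-\gamma)>\theta$. By Lemma 1 and (3), w.h.p. no decodable vector has $m_0<\|\mathbf a\|^2\le\epsilon_0K$.

If $\alpha<1/2$, Lemma 2(i) excludes all longer nonnegative vectors.

Suppose instead that $\alpha\nu<1$. By (3), a decodable vector has $\|\boldsymbol\Pi\mathbf a\|^2\le\theta$ and $\|\mathbf a\|^2\le10\theta K\rho=K^{\nu+o(1)}$. Fix an integer $m$ with $\epsilon_0K<m\le10\theta K\rho$. By Fact 2 and (10), the expected number of integer vectors with $\|\mathbf a\|^2=m$ and $\|\boldsymbol\Pi\mathbf a\|^2\le\theta$ is at most

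$$\Big(\frac{Cm}K\Big)^{K/2}\Big(\frac Cm\Big)^{r/2}\le K^{(\alpha\nu-1+o(1))K/2}.$$

The sum over the polynomially many values of $m$ tends to zero.

In both cases, (2) gives $N^*\le m_0$. If $m_0\ge1$ and $\theta/(1-\alpha)$ is not an integer, Lemma 1 and (4) show that a vector with $m_0$ ones and all other entries zero is w.h.p. feasible. It has $N=m_0$. ∎

## Appendix B: Proof of Theorem 2

Suppose a polynomial-time solver achieves (7) with probability at least $r^{-C}$ for infinitely many $r$. For these $r$, we construct a distinguisher that contradicts Assumption 1.

Fix $\zeta$ with $\max\{1/2,\kappa'/\kappa\}<\zeta<1$, and put

$$d=\lfloor r^\zeta\rfloor,\qquad B=\exp(r^{\kappa'}).$$

Call two distributions *close* if their total variation distance is $\exp(-r^{\Omega(1)})$.

We consider distributions of pairs $(\mathbf y,z)\in\mathbb R^d\times\mathbb R/\mathbb Z$ in which $\mathbf y\sim\mathcal N(0,\mathbf I_d)$. Such a distribution is a *$(\mathbf u,\beta)$-source* if $z-\mathbf u^\top\mathbf y$ is always within $\beta$ of an integer. It is the *null source* if $z$ is uniform and independent of $\mathbf y$.

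### 1) From LWE to a source

Given $(\mathbf b,b_0)\in\mathbb Z_q^d\times\mathbb Z_q$, draw $(\mathbf v,v_0)$ uniformly from $[0,1)^{d+1}$. Draw $\mathbf y'$ from $\mathcal N(0,d\mathbf I_d)$ conditioned on

$$\mathbf y'\equiv(\mathbf b+\mathbf v)/q\pmod{\mathbb Z^d}.$$

This requires only one-dimensional discrete Gaussian sampling. Output $\mathbf y=\mathbf y'/\sqrt d$ and $z=(b_0+v_0)/q$.

The point $(\mathbf b+\mathbf v)/q$ is uniform on the torus. By Poisson summation, $\mathcal N(0,d\mathbf I_d)$ modulo $\mathbb Z^d$ is within $e^{-\Omega(d)}$ of uniform. Hence $\mathbf y$ is close to standard Gaussian, and uniform samples give a distribution close to the null source.

For LWE samples, the integrality of $\mathbf s$ gives

$$z-\mathbf s^\top\mathbf y'\equiv(e+v_0-\mathbf s^\top\mathbf v)/q\pmod1.$$

Condition on a secret with $\|\mathbf s\|_\infty\le d$, which holds w.h.p. Each error satisfies $|e|\le d$ except with probability $e^{-\Omega(d)}$. The output is therefore close to a $(\mathbf u_0,\beta_0)$-source, where

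$$\mathbf u_0=\sqrt d\,\mathbf s,\qquad\|\mathbf u_0\|\le d^2,\qquad\beta_0=2d^2/q.\tag{11}$$

### 2) Fixing the direction and length of the solver's output

On input $\mathbf A$, run the solver on $\mathbf A'=\mathbf A\mathbf O$, where $\mathbf O$ is a uniformly random orthogonal $r\times r$ matrix. The matrix $\mathbf A'$ is standard Gaussian and independent of $\mathbf O$. Given $(\mathbf A',\mathbf a)$, the vector $\mathbf A^\top\mathbf a=\mathbf O\mathbf A'^\top\mathbf a$ is therefore uniform on the sphere of radius $R=\|\mathbf A'^\top\mathbf a\|$.

Let $\lambda_j^2=(1-\delta)(1-1/r)^j$, and let $J=O(r\ln r)$ be the first index with $r\lambda_J^2\le r^{-6}$. When the solver succeeds, $R^2$ lies in one of the intervals

$$(r\lambda_{j+1}^2,\ r\lambda_j^2]\quad(0\le j<J),\qquad[0,\ r\lambda_J^2].$$

For some interval, the event $\mathcal E$ that the solver succeeds with $R^2$ in that interval has probability $p\ge r^{-O(1)}$. We hardwire this interval into the circuit. The event $\mathcal E$ can be checked efficiently.

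A *trial* takes $K$ independent pairs $(\mathbf y_k,z_k)$ from a source. It forms $\mathbf A$, whose $k$th row is $\mathbf y_k^\top$ followed by $r-d$ fresh standard normal entries. It then runs the randomized solver above and rejects unless $\mathcal E$ occurs. Otherwise it computes

$$\bar{\mathbf y}=\sum_ka_k\mathbf y_k,\qquad\bar z=\sum_ka_kz_k\bmod1.$$

The solver never sees the $z_k$, so $\mathcal E$ has probability $p$ for every source.

For a $(\mathbf u,\beta)$-source, $\bar z-\mathbf u^\top\bar{\mathbf y}$ is within $B\beta$ of an integer. For the null source, $\bar z$ is uniform and independent of $(\mathbf A,\mathbf O,\mathbf a)$, because $\mathbf a$ is a nonzero integer vector chosen independently of the $z_k$.

If the chosen interval is the last one, we finish at once. Run $\lceil r/p\rceil$ trials on the pairs from step 1, and take the first that does not reject. In the LWE case, w.h.p. $\bar z$ is within $d^2r^{-3}+B\beta_0=o(1)$ of an integer. In the uniform case, it is close to uniform. This contradicts Assumption 1.

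We may thus assume that the chosen interval has index $j<J$. Put $\lambda=\lambda_j\le\sqrt{1-\delta}$.

### 3) Restoring the Gaussian law

In a trial where $\mathcal E$ occurs, set

$$\mathbf y=\bar{\mathbf y}/\lambda,\qquad\ell=R^2/\lambda^2\in(r-1,r].$$

Given $\ell$, the vector $\mathbf y$ consists of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt\ell$ in $\mathbb R^r$. Its density is proportional to $(1-\|\mathbf y\|^2/\ell)_+^{(r-d-2)/2}$. On its support, the ratio of the Gaussian density to this density is proportional to $h_\ell(\|\mathbf y\|^2)$, where

$$h_\ell(t)=e^{-t/2}(1-t/\ell)^{-(r-d-2)/2}.$$

For $|t-d|\le\sqrt r$ and large $r$, we have $\ell-t\ge r/2$, and so

$$|(\ln h_\ell)'(t)|=\frac{|t-d-2+r-\ell|}{2(\ell-t)}\le\frac{\sqrt r+2}r.$$

Thus $h_\ell(t)/h_\ell(d)\in[e^{-2},e^2]$ on this range.

Let $T=\{\mathbf y:\big|\|\mathbf y\|^2-d\big|\le\sqrt r\}$. Reject if $\mathbf y\notin T$. Otherwise accept with probability

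$$e^{-2}\,h_\ell(\|\mathbf y\|^2)/h_\ell(d)\in[e^{-4},1],$$

and output $(\mathbf y,\bar z)$. For every $\ell$, an accepted $\mathbf y$ has exactly the law of $\mathcal N(0,\mathbf I_d)$ conditioned on $T$. Since $\sqrt r\le d$, the chi-square tail bound shows that the complement of $T$ has Gaussian measure at most $2e^{-r/(8d)}$. The accepted vector is therefore close to standard Gaussian.

Before this rejection step, $\|\mathbf y\|^2/\ell$ has law $\mathrm{Beta}(d/2,(r-d)/2)$. Given $\ell$, the variable $\|\mathbf y\|^2$ thus has mean in $[d-1,d]$ and variance at most $2d=o(r)$. By Chebyshev's inequality, $\mathbf y\in T$ w.h.p. Each trial is consequently accepted with probability at least $e^{-4}p/2$.

Run $\lceil r/p\rceil$ independent trials and return the first accepted pair. All trials reject with probability $e^{-\Omega(r)}$, in which case we return an arbitrary pair. This procedure uses $m=K\lceil r/p\rceil=r^{O(1)}$ input pairs and has two properties:

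- From a $(\mathbf u,\beta)$-source, its output is close to a $(\lambda\mathbf u,B\beta)$-source.
- From the null source, its output is close to the null source.

### 4) Iteration

Apply the procedure along an $m$-ary tree of depth $L=\lceil6\delta^{-1}\ln d\rceil$, with independent pairs from step 1 at the leaves. The circuit has size $m^Lr^{O(1)}=\exp(O(\ln^2d))$.

Given the secret, disjoint subtrees have independent outputs. Let $\Delta_i$ be the total variation distance of an output at height $i$ from a source of the corresponding type. Then

$$\Delta_0\le\exp(-r^{\Omega(1)}),\qquad\Delta_{i+1}\le m\Delta_i+\exp(-r^{\Omega(1)}).$$

Hence $\Delta_L\le(m+1)^L\exp(-r^{\Omega(1)})=o(1)$.

In the LWE case, the output at the root is within $o(1)$ of a $(\lambda^L\mathbf u_0,B^L\beta_0)$-source. By (11) and $\zeta\kappa>\kappa'$,

$$\|\lambda^L\mathbf u_0\|\le e^{-\delta L/2}d^2\le\frac1d,\qquad B^L\beta_0\le2d^2\exp\big(O(r^{\kappa'}\ln r)-d^\kappa\ln2\big)=o(1).$$

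Its second coordinate is therefore within $1/10$ of an integer with probability $1-o(1)$. In the uniform case, this happens with probability $1/5+o(1)$. The distinguishing advantage is $4/5-o(1)$, which contradicts Assumption 1. ∎
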